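# Conic Cubic Overestimation Competes with Every Collinear Scaling in Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity bound of cubic regularization depends on the coordinates in which the objective is written. We give a deterministic conic cubic method, using function values, gradients and Hessians, that competes with all collinear (projective) changes of variables at once. The objective is assumed to be $C^4$ near a known compact set and to exceed its initial value on the boundary of that set. If its third derivative is bounded by $L$ after some unknown collinear scaling, the method stops within $30\sqrt L\,\Delta\,\epsilon^{-3/2}+2^{O(n)}\mathcal L^2$ evaluations. Here $\Delta$ is the initial gap, and $\mathcal L$ is logarithmic in given bounds on the distortion of the scaling and on the first four derivatives. In every such scaling, one cubic Newton step from the output, which needs no new evaluation, gives an approximate second order critical point with gradient norm at most $\epsilon$. The additive term becomes polynomial in $n$ if the first term is multiplied by $O(n^{3/2})$. The theory also covers polynomial changes of variables of bounded degree. We give examples on which the method needs polylogarithmically many evaluations in the distortion, while standard adaptive cubic regularization needs polynomially many. Only evaluations are counted: the subproblems are solved globally, and we do not bound their arithmetic cost.

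**Key words.** conic model, collinear scaling, cubic overestimation, nonlinear preconditioning, evaluation complexity, unconstrained optimization

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

for a smooth, possibly nonconvex function $f$.

If the Hessian is $L$-Lipschitz, the cubic Newton method [1] and its adaptive version ARC [2, 3] find a point with gradient norm at most $\epsilon$ in $O(\sqrt L\,\Delta\,\epsilon^{-3/2})$ evaluations. No dimension-free bound for this class is better [4]. However, both $L$ and the gradient norm depend on the coordinates. A function that is easy after a change of variables may be very hard as given.

Davidon [5] and Sorensen [6] proposed to adapt the variables during the computation by *collinear scalings*

$$T(x)=\frac{Ax+b}{\beta+h^Tx},\qquad \begin{pmatrix}A&b\\ h^T&\beta\end{pmatrix}\ \text{nonsingular}. \tag{1.2}$$

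A quadratic model in the scaled variables is a conic model in the original ones. Zhao [7] combined this idea with cubic overestimation in the model

$$f(x_k)+\frac{g_k^Ts}{1+h_k^Ts}+\frac{s^TB_ks}{2(1+h_k^Ts)^2}+\frac{\sigma_k}{3}\|s\|^3, \tag{1.3}$$

and expected it to outperform quadratic models on strongly non-quadratic functions. The analysis in [7] shows no such advantage. It assumes that $1+h_k^Ts$ is bounded over all $s\in R^n$, which forces $h_k=0$, and its $\epsilon^{-3/2}$ bound requires $\sigma_0$ of order at least $1/\epsilon$.

The question behind these works is whether a method can discover a good scaling and then run as fast as if the scaling had been supplied. We answer it for evaluation complexity, under Assumption 2.1 below and with exact global solution of the subproblems. Our method minimizes over the step and the horizontal vector together. It replaces $\sigma_k\|s\|^3$ by a maximum of cubic forms, each extracted from a failed step. The results are as follows.

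1. The number of failed steps in the whole run is logarithmic in the crude problem bounds, with a factor that depends on the dimension (Lemma 4.3).
2. Every other step achieves the decrease that cubic Newton guarantees in the best scaling, up to a fixed inflation of its Lipschitz constant. This gives the $\epsilon^{-3/2}$ bound in all scalings simultaneously (Theorem 5.1). It also gives the rate $k^{-2}$ if some scaling makes $f$ convex (Theorem 5.3).
3. There is one collinear scaling for which ARC, with any norm chosen in advance, has instances that take $\sqrt R/4$ iterations, where $R$ measures the distortion over the domain. Our method takes $O(\log^2R)$ evaluations on them (Theorem 6.1).
4. In the general form of the theory, a nearly logarithmic additive term is necessary for deterministic methods (Theorem 6.3).

The closest earlier results that we know concern convex problems and linear scalings. Multidimensional backtracking [8] competes with the best diagonal preconditioner for strongly convex functions, up to a factor of order $\sqrt n$. Online scaled gradient methods [9] learn a preconditioner by regret minimization. Affine-invariant second order methods for convex functions appear in [10, 11]. For nonconvex functions, [12] analyzes ARC with a prescribed retraction. The recent method of [13] attains $\tilde O(\epsilon^{-4/3})$ from Hessians when the third derivative is Lipschitz, but its bound depends polynomially on smoothness constants in the given coordinates. We know of no earlier nonconvex bound that competes with the best affine scaling, let alone the best collinear one.

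Several ideas are borrowed. Treating a failed step as a cut comes from [8]. Acting optimistically and counting the surprises is standard in bandit theory [14]. Our count uses the ellipsoid argument of John [15], applied to powers of polynomials as in Barvinok [16].

Section 2 states the method, and Section 3 relates its stopping test to optimality conditions. Sections 4 and 5 contain the convergence and complexity analysis. Section 6 gives lower bounds, and Section 7 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map. An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one point. For a vector field $Z$, we write $Zf=\nabla f^TZ$, and $Z^jf$ for $j$ applications of this operator. The flow of $Z$ is $\Phi_Z^t$, so that $\frac{d^j}{dt^j}f(\Phi_Z^t(x))=Z^jf(\Phi_Z^t(x))$.

## 2. Conic Cubic Overestimation Method and Algorithm

The following assumption is in force throughout.

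**Assumption 2.1.** A compact set $\Omega$, a point $x_0\in\Omega$ and numbers $\varrho,\Lambda>0$ are given.

**A1.** $f(x)>f(x_0)$ on the boundary of $\Omega$.

**A2.** $f$ is $C^4$ near the closed $\varrho$-neighborhood of $\Omega$, and $\|D^jf\|\le\Lambda$ on that neighborhood for $1\le j\le4$.

The bound $\Lambda$ may be very crude, since only its logarithm enters the complexity. Put $\Delta=f(x_0)-\min_\Omega f$.

Let $\mathcal V$ be a finite-dimensional space of polynomial vector fields, with the norm

$$|Z|=\max\{\|D^jZ(x)\|:\ x\in\Omega,\ 0\le j\le3\}.$$

By the product rule, $Z^jf$ is a sum of $j!$ terms, each a derivative of $f$ contracted with $j$ factors from $Z,DZ,\dots$. Hence

$$|Z^jf(x)|\le j!\,\Lambda|Z|^j\qquad(x\in\Omega,\ 1\le j\le4). \tag{2.1}$$

Fix a closed cone $\mathcal Z\subset\mathcal V$, not necessarily convex, that contains the constant fields. A field $Z\in\mathcal Z$ is *admissible at* $x$ if $\Phi_Z^t(x)\in\Omega$ for $0\le t\le1$. The admissible fields form a closed set containing $0$.

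A *scaling* is a smooth diffeomorphism $T$ defined near $\Omega$. We say that $\mathcal Z$ *generates* $T$ if, for every $w\in R^n$, the field $Z_w(x)=DT(x)^{-1}w$ agrees on $\Omega$ with a member of $\mathcal Z$. In that case we put

$$\varphi=f\circ T^{-1},\qquad L_T=\max_{T(\Omega)}\|D^3\varphi\|,\qquad \kappa_T=\max_{\|w\|=1}|Z_w|.$$

We call $\kappa_T$ the distortion of $T$. The flow of $Z_w$ is translation by $tw$ in the scaled variables. Therefore

$$Z_w^jf(x)=D^j\varphi(T(x))[w,\dots,w]. \tag{2.2}$$

The main example is the cone of *conic fields*

$$Z(x)=(\beta+h^Tx)(v-\nu x),\qquad h^Tv+\beta\nu=0. \tag{2.3}$$

The next lemma connects these fields with (1.2) and (1.3).

**Lemma 2.2.** *The conic fields form a closed cone that contains the constant fields and generates every collinear scaling whose denominator is positive on $\Omega$. Let $Z$ be a conic field admissible at $x$, with $Z(x)\ne0$. Put $s=\Phi^1_Z(x)-x$, $\hat h=h/(\beta+h^Tx)$, $g=\nabla f(x)$ and $B=\nabla^2f(x)+g\hat h^T+\hat hg^T$. Then*

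$$Zf(x)+\tfrac12Z^2f(x)=\frac{g^Ts}{1+\hat h^Ts}+\frac{s^TBs}{2(1+\hat h^Ts)^2}.$$

**Proof.** The field (2.3) is bilinear in $(h,\beta)$ and $(v,\nu)$, and it is nonzero when both vectors are nonzero. Normalizing both vectors shows that the cone is closed. The choice $h=0$, $\nu=0$ gives the constant fields.

Write $\ell=\beta+h^Tx$. Differentiation shows that

$$\Phi_Z^t(x)=\frac{x+t\ell v}{1+t\ell\nu}.$$

Given (1.2) and $w$, let $(v,\nu)$ be the preimage of $(w,0)$ under the matrix in (1.2). Then $h^Tv+\beta\nu=0$ and $T(\Phi_Z^t(x))=T(x)+tw$. So $Z=Z_w$.

Finally, $z=Z(x)$ satisfies $\hat h^Tz=-\ell\nu$. Hence $\Phi_Z^t(x)=x+tz/(1-t\hat h^Tz)$ and $z=s/(1+\hat h^Ts)$. Differentiating $f$ along this curve gives $Zf(x)=g^Tz$ and $Z^2f(x)=z^TBz$. □

Another example is the space of all fields of degree at most $(n-1)(q-1)$. It generates every polynomial map of degree at most $q$ with a polynomial inverse, because such a map has a constant nonzero Jacobian determinant.

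Fix parameters $\gamma>1$ and $0<\sigma_*\le\Lambda$. At iteration $k$ we hold a finite set $\mathcal P_k$ of cubic forms on $\mathcal V$. The regularizer and the model are

$$\sigma_k(Z)=\max\Big\{\sigma_*|Z|^3,\ \max_{p\in\mathcal P_k}|p(Z)|\Big\}, \tag{2.4}$$

$$c_k(Z)=Zf(x_k)+\tfrac12Z^2f(x_k)+\frac{\gamma+1}{6}\,\sigma_k(Z). \tag{2.5}$$

The model is continuous and coercive, so it has a minimizer among the admissible fields.

When the model fails to overestimate at a field $Z$, we search its trajectory for the cause. Put $\psi(t)=f(\Phi_Z^t(x_k))$. Call an interval $[a,b]\subset[0,1]$ *violated* if

$$\int_a^b(t-a)^i(b-t)^{2-i}\big(\psi'''(t)-(\gamma+1)\sigma_k(Z)\big)\,dt>0\quad\text{for some } i\in\{0,1,2\}. \tag{2.6}$$

Integration by parts expresses these integrals through $\psi,\psi',\psi''$ at $a$ and $b$. Thus evaluations at the two endpoints decide (2.6).

**Algorithm 2.3**

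**Step 0.** Choose $\eta\ge0$. Set $\mathcal P_0=\emptyset$, $k=0$ and $r=\min\{\varrho,\ \sigma_*/(\sqrt n\Lambda)\}$. Evaluate at $x_0$.

**Step 1.** Let $Z_k$ minimize $c_k$ over the fields admissible at $x_k$, and put $\delta_k=-c_k(Z_k)$. If $\delta_k\le\eta$, stop and return $\hat x=x_k$.

**Step 2.** Evaluate at $x^+=\Phi^1_{Z_k}(x_k)$. If $f(x^+)\le f(x_k)-\delta_k$, the iteration is *successful*. In that case set $x_{k+1}=x^+$ and $\mathcal P_{k+1}=\mathcal P_k$, and go to Step 5.

**Step 3.** Otherwise the iteration is *unsuccessful*. With $Z=Z_k$ in (2.6), bisect $[0,1]$ repeatedly, keeping a violated half each time. Stop when the current interval $[a,b]$ satisfies $48\Lambda|Z_k|(b-a)\le\sigma_*$. Put $y=\Phi^a_{Z_k}(x_k)$.

**Step 4.** Evaluate at $y+re_1,\dots,y+re_n$. Let $p_k(Z)$ be the expression for $Z^3f(y)$ in which the term $D^3f(y)[z,z,z]$, with $z=Z(y)$, is replaced by

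$$\sum_{i=1}^n z_i\,\frac{z^T\big(\nabla^2f(y+re_i)-\nabla^2f(y)\big)z}{r}.$$

Set $\mathcal P_{k+1}=\mathcal P_k\cup\{p_k\}$ and $x_{k+1}=x_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark.**

(1) For conic fields, Lemma 2.2 shows that (2.5) is the model (1.3), up to its constant term, with a different regularizer. Step 1 selects both the step and the horizontal vector.

(2) The algorithm never estimates a scaling. It only learns which fields are unsafe.

(3) Step 1 is a nonconvex problem that requires no evaluation of $f$. We assume that it is solved globally and that arithmetic is exact.

## 3. Optimality conditions

Define

$$\lambda(Z)=\max_{y\in\Omega}|Z^3f(y)|+\sigma_*|Z|^3$$

and

$$\omega(x)=-\inf\Big\{Zf(x)+\tfrac12Z^2f(x)+\frac{\gamma+1}{6}\lambda(Z):\ Z\text{ admissible at }x\Big\}. \tag{3.1}$$

Thus $\omega(x)$ is the largest decrease promised at $x$ by a model that knows the true cubic constant of every field. It refers to no particular scaling. The following lemma shows that it controls criticality in all of them.

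**Lemma 3.1.** *Let $x\in\Omega$ satisfy $f(x)\le f(x_0)$. Let $T$ be generated by $\mathcal Z$, let $L\ge L_T+\sigma_*\kappa_T^3$, and put $M=(\gamma+1)L$ and $w=T(x)$. Let $d$ be a global minimizer of*

$$q(d)=\nabla\varphi(w)^Td+\tfrac12d^T\nabla^2\varphi(w)d+\frac M6\|d\|^3.$$

*If $\epsilon\ge0$ and $\omega(x)\le\epsilon^{3/2}/(12\sqrt M)$, then $w+d\in T(\Omega)$ and*

$$\|d\|\le\sqrt{\epsilon/M},\qquad\|\nabla\varphi(w+d)\|\le\epsilon,\qquad\nabla^2\varphi(w+d)\succeq-\sqrt{M\epsilon}\,I. \tag{3.2}$$

**Proof.** Write $g=\nabla\varphi(w)$ and $H=\nabla^2\varphi(w)$. A global minimizer of $q$ satisfies [2, Theorem 3.1]

$$\Big(H+\frac M2\|d\|I\Big)d=-g,\qquad H+\frac M2\|d\|I\succeq0. \tag{3.3}$$

Hence $g^Td\le0$, and for $0\le t\le1$,

$$q(td)=\Big(t-\frac{t^2}2\Big)g^Td-M\|d\|^3\Big(\frac{t^2}4-\frac{t^3}6\Big)\le0.$$

As long as $t\le1$ and the flow of $Z_d$ from $x$ stays in $\Omega$, Taylor's theorem gives $f(\Phi^t_{Z_d}(x))\le f(x)+q(td)\le f(x_0)$. By A1 the flow cannot reach the boundary. So $Z_d$ is admissible at $x$.

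By (2.2), $\lambda(Z_d)\le L\|d\|^3$. Therefore $\omega(x)\ge-q(d)\ge M\|d\|^3/12$, which is the first bound in (3.2). The segment from $w$ to $w+d$ lies in $T(\Omega)$, and $L\le M/2$. So (3.3) and Taylor's theorem give

$$\|\nabla\varphi(w+d)\|\le\tfrac12(L+M)\|d\|^2\le M\|d\|^2,$$

$$\nabla^2\varphi(w+d)\succeq-\Big(L+\frac M2\Big)\|d\|I\succeq-M\|d\|I.$$

The other two bounds follow. □

The step $d$ is computed from $T$, $\nabla f(x)$ and $\nabla^2f(x)$. It needs no new evaluation.

## 4. Convergence analysis

Put $\mathcal L=\log_2(7\Lambda/\sigma_*)$. We first show that an unsuccessful iteration is cheap, and that it produces a cubic form which is valid for all fields and large at the failed one.

**Lemma 4.1.** *An unsuccessful iteration is well defined and uses at most $n+2\mathcal L+5$ evaluations. Its form $p_k$ satisfies*

$$|p_k(Z)|\le\lambda(Z)\le7\Lambda|Z|^3\quad(Z\in\mathcal V),\qquad p_k(Z_k)\ge\gamma\,\sigma_k(Z_k). \tag{4.1}$$

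**Proof.** By Taylor's formula, failure in Step 2 means that

$$\tfrac12\int_0^1(1-t)^2\psi'''(t)\,dt>\frac{\gamma+1}6\sigma_k(Z_k).$$

So $[0,1]$ is violated. Let $[a',b']$ be a half of an interval $[a,b]$. Both $t-a$ and $b-t$ are nonnegative combinations of $t-a'$ and $b'-t$. Hence each weight in (2.6) is a nonnegative combination of the three weights of that half. It follows that a violated interval has a violated half, and Step 3 is well defined.

Since $c_k(Z_k)\le0$, (2.1) gives $\sigma_*|Z_k|^3/3\le\Lambda|Z_k|+\Lambda|Z_k|^2$. Thus $|Z_k|\le6\Lambda/\sigma_*$, and Step 3 makes at most $2\mathcal L+4$ bisections. Each costs one evaluation. Steps 2 and 4 cost $n+1$ more.

The final interval contains a point at which $\psi'''>(\gamma+1)\sigma_k(Z_k)$. By (2.1), $|\psi''''|\le24\Lambda|Z_k|^4$. The stopping rule of Step 3 therefore gives

$$Z_k^3f(y)\ge(\gamma+1)\sigma_k(Z_k)-\tfrac12\sigma_*|Z_k|^3.$$

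Each difference quotient of Hessians in Step 4 has error at most $\Lambda r/2$. Hence, for all $Z\in\mathcal V$,

$$|p_k(Z)-Z^3f(y)|\le\tfrac12\sqrt n\,\Lambda r|Z|^3\le\tfrac12\sigma_*|Z|^3.$$

These two estimates, together with (2.1) and $\sigma_*\le\Lambda$, prove (4.1). □

In particular, $\sigma_k\le\lambda$ for all $k$. So the learned model is always at least as optimistic as the ideal model in (3.1). This has the following consequence.

**Lemma 4.2.** *At every iteration, $\delta_k\ge\omega(x_k)$. At a successful iteration, every $Z$ admissible at $x_k$ satisfies*

$$f(x_{k+1})\le f(\Phi_Z^1(x_k))+\frac{\gamma+2}{6}\lambda(Z). \tag{4.2}$$

**Proof.** The first claim follows from $\sigma_k\le\lambda$. For the second, we have $f(x_{k+1})\le f(x_k)+c_k(Z)$. Taylor's theorem along the flow gives

$$f(x_k)+Zf(x_k)+\tfrac12Z^2f(x_k)\le f(\Phi_Z^1(x_k))+\tfrac16\lambda(Z).$$

Combining these with $\sigma_k\le\lambda$ proves (4.2). □

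The key point is that this optimism is refuted only a few times. Let $D(m)$ be the dimension of the space of restrictions to $\mathcal Z$ of homogeneous polynomials of degree $3m$ on $\mathcal V$.

**Lemma 4.3.** *Let $m\ge1$ be an integer with $\gamma^m\ge4\sqrt{D(m)}$. Then the whole run has at most $mD(m)\mathcal L$ unsuccessful iterations, whatever the value of $\eta$.*

**Proof.** Write $D=D(m)$. Let $W$ be the above space of polynomials, with the supremum norm on $\{Z\in\mathcal Z:|Z|=1\}$. Let $\mathcal B$ be its unit ball.

Take the first $F$ unsuccessful iterations and renumber their forms and fields as $p_j$ and $Z_j$, for $1\le j\le F$. The fields are nonzero, so by homogeneity we may assume $|Z_j|=1$. Define

$$\mathcal K_j=\operatorname{conv}\big(\sigma_*^m\mathcal B\cup\{\pm p_1^m,\dots,\pm p_j^m\}\big)\subset W.$$

By (4.1) and (2.4),

$$\mathcal K_j\subset(7\Lambda)^m\mathcal B,\qquad p_j^m(Z_j)\ge\gamma^m\max_{P\in\mathcal K_{j-1}}|P(Z_j)|. \tag{4.3}$$

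Let $V_j$ be the largest volume of an ellipsoid centered at $0$ and contained in $\mathcal K_j$. We claim that $V_j\ge2V_{j-1}$.

Choose coordinates in which a largest ellipsoid of $\mathcal K_{j-1}$ is the Euclidean unit ball and $p_j^m=te_1$ with $t>0$. Evaluation at $Z_j$ is a nonzero linear functional on $W$. So (4.3) gives $t\ge\gamma^m\ge4\sqrt D$.

Consider the ellipsoid with semi-axis $t/\sqrt D$ along $e_1$ and all other semi-axes equal to $\sqrt{1-1/D}$. At a unit vector $u$, the square of its support function is at most

$$\frac1D\,t^2u_1^2+1-\frac1D\le\max\{t^2u_1^2,\,1\}.$$

It therefore lies in the convex hull of the unit ball and $\pm te_1$, and hence in $\mathcal K_j$. Its volume, relative to the unit ball, is

$$\frac t{\sqrt D}\Big(1-\frac1D\Big)^{(D-1)/2}\ge\frac4{\sqrt e}>2,$$

where the power is read as $1$ if $D=1$. This proves the claim.

Since $\mathcal K_0=\sigma_*^m\mathcal B$, the inclusion in (4.3) yields $2^F\le V_F/V_0\le(7\Lambda/\sigma_*)^{mD}$. □

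Such an $m$ exists for every $\gamma>1$, because $D(m)$ grows polynomially in $m$. Convergence in the usual sense now follows.

**Theorem 4.4.** *Let $\eta=0$. Then the output, or every accumulation point of $\{x_k\}$, has zero gradient and a positive semidefinite Hessian. If $x_k\to x^*$ and $\nabla^2f(x^*)\succ0$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{3/2})$.*

**Proof.** By Lemma 4.3, all but finitely many iterations are successful. So either the method stops with $\delta_k=0$, or $\delta_k\to0$. The first claim follows from Lemmas 4.2 and 3.1 with $T$ the identity.

For the second claim, $x^*$ is interior to $\Omega$ by A1. Thus the constant field $x^*-x_k$ is admissible at $x_k$ for large $k$. Now (4.2) gives $f(x_{k+1})-f(x^*)=O(\|x_k-x^*\|^3)$, and quadratic growth at $x^*$ finishes the proof. □

## 5. Complexity analysis

Fix $m$ as in Lemma 4.3. By Lemmas 4.1 and 4.3, all unsuccessful iterations together use at most

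$$\mathcal N=mD(m)\,\mathcal L\,(n+2\mathcal L+5) \tag{5.1}$$

evaluations. We can now state the main result.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that $\eta>0$. Algorithm 2.3 stops after at most*

$$1+\Delta/\eta+\mathcal N$$

*evaluations, at a point $\hat x$ with $\omega(\hat x)\le\eta$. For every scaling $T$ generated by $\mathcal Z$ and every $L\ge L_T+\sigma_*\kappa_T^3$, the cubic Newton step from $T(\hat x)$ satisfies (3.2) with*

$$M=(\gamma+1)L,\qquad\epsilon=(144M\eta^2)^{1/3}.$$

**Proof.** A successful iteration costs one evaluation and decreases $f$ by more than $\eta$. So there are at most $\Delta/\eta$ of them. At termination, $\omega(\hat x)\le\delta_k\le\eta$ by Lemma 4.2. Lemma 3.1 gives the rest. □

The same run and the same point $\hat x$ serve all scalings. For collinear scalings the constants are as follows.

**Corollary 5.2.** *Suppose that Assumption 2.1 holds, and let $\mathcal Z$ be the cone of conic fields. Given $L,\kappa,\epsilon>0$, put*

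$$\sigma_*=L/\kappa^3,\qquad M=2(\gamma+1)L,\qquad\eta=\epsilon^{3/2}/(12\sqrt M),$$

*enlarging $\Lambda$ if necessary so that $\Lambda\ge\sigma_*$. Then (3.2) holds at the output for every collinear scaling with positive denominator on $\Omega$, $L_T\le L$ and $\kappa_T\le\kappa$. With $\mathcal L=\log_2(7\Lambda\kappa^3/L)$, the number of evaluations is at most*

$$30\sqrt L\,\Delta\,\epsilon^{-3/2}+2^{O(n)}\mathcal L^2\qquad\text{if }\gamma=2,$$

$$O\big(n^{3/2}\sqrt L\,\Delta\,\epsilon^{-3/2}+n^6\mathcal L(n+\mathcal L)\big)\qquad\text{if }\gamma=4(n+1)^3.$$

*All implied constants are absolute.*

**Proof.** A form of degree $3m$ in the field (2.3) is homogeneous of degree $3m$ in each of the vectors $(h,\beta)$ and $(v,\nu)$ of $R^{n+1}$. Hence

$$D(m)\le\binom{n+3m}{n}^2.$$

For $\gamma=2$, take $m=9n$. Then $4\sqrt{D(m)}\le4(28e)^n\le2^{9n}$. For $\gamma=4(n+1)^3$, take $m=1$, so that $D(1)\le(n+1)^6$. Apply Theorem 5.1 with $2L$ in place of $L$, and note that $12\sqrt6<30$. □

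For a general cone with $\dim\mathcal V=N$, we have $D(m)\le\binom{N+3m-1}{3m}$. The same choices give

- $\mathcal N\le2^{O(N)}\mathcal L^2$ for $\gamma=2$, using $m=9N$;
- $\mathcal N=O(N^3\mathcal L(n+\mathcal L))$ for $\gamma=4N^{3/2}$, using $m=1$.

This covers the polynomial changes of variables of Section 2.

The algorithm also exploits convexity that is visible only after a scaling.

**Theorem 5.3.** *Suppose that Assumption 2.1 holds, and let $S=\{x\in\Omega:f(x)\le f(x_0)\}$. Suppose that some $T$ generated by $\mathcal Z$ maps $S$ onto a convex set of diameter $R$ on which $\varphi$ is convex. Then, after $j\ge1$ successful iterations, and hence within $1+j+\mathcal N$ evaluations,*

$$f(x_k)-\min_\Omega f\le\frac{9(\gamma+2)(L_T+\sigma_*\kappa_T^3)R^3}{2(j+1)(j+2)}.$$

**Proof.** Let $w^*$ minimize $\varphi$ on $T(S)$. Let $E_j$ be the gap after $j$ successful iterations, and put $C=(\gamma+2)(L_T+\sigma_*\kappa_T^3)R^3/6$. For $0\le\alpha\le1$, the field $Z_{\alpha(w^*-T(x_k))}$ is admissible at $x_k$. By (4.2) and convexity,

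$$E_{j+1}\le(1-\alpha)E_j+C\alpha^3.$$

Take $\alpha=3/(j+3)$ and $A_j=j(j+1)(j+2)$. Then $A_{j+1}E_{j+1}\le A_jE_j+27C$. Summing gives $A_jE_j\le27Cj$. □

## 6. Lower bounds

We first show that no linear preconditioner chosen in advance can replace the horizontal vector.

Let $G\succ0$. By *ARC in the norm $G$* we mean the method of [2] with exact Hessians, exact model minimization and the regularizer $\frac\sigma3(s^TGs)^{3/2}$. It accepts a step and keeps $\sigma$ whenever the ratio of actual to predicted decrease lies in $[\eta_1,\eta_2]\subset(0,1)$. As in the examples of [17], the initial point and the initial $\sigma$ are part of the instance.

**Theorem 6.1.** *Let $R\ge2$, $T(x)=(1/x_1,\ x_2/x_1)$ and $\Omega=T^{-1}([1,R+1]\times[-1,1])$. There are constants $c,C>0$, depending only on $\eta_1$, with the following property. For every $G\succ0$ there are $f$, $x_0$ and an initial $\sigma$ such that:*

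1. *A1 holds, and $\varphi=f\circ T^{-1}$ and its first four derivatives are bounded by $C$.*
2. *ARC in the norm $G$ has $\|\nabla\varphi(T(x_k))\|\ge c$ for all $k\le\sqrt R/4$.*
3. *Algorithm 2.3 with conic fields, and with parameters depending only on $R$ and $\eta_1$, returns a point with $\|\nabla\varphi(T(\hat x))\|<c$ in $O(\log^2R)$ evaluations.*

**Proof.** The map $T$ is its own inverse. For $\bar w=(\xi,0)$ with $\xi\ge2$,

$$T(\bar w+u)-T(\bar w)=J_\xi P(u),\qquad J_\xi=\operatorname{diag}(-\xi^{-2},\xi^{-1}),\qquad P(u)=\frac u{1+u_1/\xi}.$$

On the unit ball, the derivatives of $P$ and the matrix $DP^{-1}$ are bounded uniformly in $\xi$.

The ratio of the diagonal entries of $J_\xi GJ_\xi$ is $\xi^2G_{22}/G_{11}$. So for $\xi=2$ or for $\xi=R$, this matrix has condition number at least $R/2$. Fix that $\xi$. Let $b_1,b_2$ be orthonormal eigenvectors with eigenvalues $\mu_1\ge\mu_2$, and put $\delta=\sqrt{\mu_2/\mu_1}\le\sqrt{2/R}$. In the affine coordinates

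$$z=J_\xi^{-1}(x-T(\bar w)),\qquad y=(b_1^Tz/\delta,\ b_2^Tz),$$

the norm $G$ is a multiple of the Euclidean norm of $y$.

Put $a=1/8$, and define $\tau>1/\sqrt2$ by $1+\tau^2=3/(2\eta_1)$. Let $\zeta$ be the even quartic with $\zeta(a)=\zeta''(a)=0$ and $\zeta'(a)=\tau$. Let $\chi$ be a smooth cutoff, equal to $1$ for $\|u\|\le1/2$ and supported in $\|u\|<1$. Define

$$f_0(z)=-1-b_1^Tz+\delta\,\zeta(b_2^Tz),\qquad\varphi(\bar w+u)=\chi(u)f_0(P(u)),$$

with $\varphi=0$ outside the support of $\chi$. Start at $y=(0,a)$. There $f=-1$, while $f=0$ on the boundary of $\Omega$. This proves 1.

Where $\chi=1$, we have $f=-1-\delta y_1+\delta\zeta(y_2)$. At $y_2=\pm a$, the gradient with respect to $y$ is $\delta(-1,\pm\tau)$ and the Hessian vanishes. Choose $\sigma$ so that the ARC step is $(2a/\tau)(1,\mp\tau)$. The actual decrease is $2a\delta/\tau$, and the predicted decrease is $\frac23(1+\tau^2)$ times as large. The ratio is $\eta_1$, so the step is accepted and $\sigma$ is kept.

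The iterates are therefore $y=(2ak/\tau,\ (-1)^ka)$. For $k\le\sqrt R/4\le\tau/(2\delta)$ they satisfy $\|z\|\le1/4$, and hence $\|u\|\le2/7$. So they remain in the region where $\chi=1$. Since $\|\nabla f_0\|\ge1$, statement 2 follows.

For 3, Assumption A2 holds with $\varrho=1/(2R+2)$ and $\Lambda=R^{O(1)}$. Also $\Delta$, $L_T$ and $\kappa_T$ are $O(1)$. Take $\gamma=2$ and $\sigma_*=1$. By Theorem 5.1 and the bound on $\nabla^2\varphi$,

$$\|\nabla\varphi(T(\hat x))\|\le\epsilon+C\sqrt{\epsilon/M}.$$

This is below $c$ for a small constant $\eta$. The cost is $O(1+\mathcal L^2)=O(\log^2R)$. □

With curved trajectories, the method also beats quadratic models whose norm changes at every step. Rosenbrock's function shows this. The lower bound below is the familiar estimate for a curved valley.

**Theorem 6.2.** *Let $f(x)=K(x_2-x_1^2)^2+(1-x_1)^2$ with $K\ge2$, and let $x_0=0$. Any method whose accepted steps increase neither $f$ nor its second order Taylor model needs at least $K^{1/4}/4$ steps to reach $f\le1/4$. Algorithm 2.3, with $\mathcal Z$ the space of all affine fields, reaches $f\le\epsilon\le1/4$ in $O(\log^2(K/\epsilon))$ evaluations.*

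**Proof.** Put $a=K^{-1/2}$ and $u=x_2-x_1^2$. For an accepted step $s$, put $v=u+s_2-2x_1s_1$. Since $f\le1$ before and after the step, $|u|\le a$ and $|v-s_1^2|\le a$. The Taylor model equals

$$K(v^2-2us_1^2)+(1-x_1-s_1)^2,$$

and it is at most $1$. So $v^2\le a^2+2as_1^2$. If $s_1^2>a$, then $(s_1^2-a)^2\le v^2$, which gives $s_1^2\le4a$. In all cases $|s_1|\le2K^{-1/4}$, while $f\le1/4$ requires $x_1\ge1/2$.

For the upper bound, take $\Omega=[-1,3]\times[-2,6]$ and $\Lambda=O(K)$. The scaling $T(x)=(x_1,\ x_2-x_1^2)$ is generated by affine fields and makes $f$ a convex quadratic. It has $L_T=0$ and $\kappa_T=O(1)$. Apply Theorem 5.3 with $j=1$, $\gamma=2$, $\eta=0$ and $\sigma_*$ a small multiple of $\epsilon$. □

Finally, the additive term in Theorem 5.1 cannot be removed, even in one variable. The next result shows that order $\mathcal L/\log\mathcal L$ evaluations can be necessary when $\Delta/\eta$ is constant.

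**Theorem 6.3.** *Let $\Omega=[-1,1]$, $x_0=1/2$, $\varrho=1$ and $\gamma=2$, and let $\mathcal Z$ be the space of affine fields. There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $\Lambda=N^{CN}$ and $\sigma_*=1/\Lambda$. For every deterministic method there is an $f$ satisfying Assumption 2.1, with $\Delta\le1$, such that $\omega\ge c$ at $x_0$ and at each of the first $N$ evaluation points that lies in $\Omega$.*

**Proof.** Let $a=1/(C_0N\log N)$, with $C_0$ a large absolute constant. Put $\rho_t=\frac14(a^3/2)^t$ and $r_t=a^3\rho_t$. Then $(\rho_N/2)^a\ge3/4$.

Fix a smooth cutoff $\chi$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Fix also a smooth function $\theta\ge0$ that is constant on $[0,1/4]$ and equal to the identity on $[1/2,\infty)$.

Start with $\xi_0=0$ and $u_0(x)=x$. For $t=0,\dots,N-1$, when the next point is requested, choose a sign $\varepsilon_t$ so that this point is at distance at least $r_t$ from $\xi_{t+1}=\xi_t+\varepsilon_tr_t$. Put

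$$\chi_t(x)=\chi\big((x-\xi_t)/\rho_t\big),\qquad u_{t+1}=u_t-\varepsilon_tr_t\chi_t,$$

and answer with the function $\theta(|u_{t+1}|^a)$. All later modifications lie within $\rho_{t+1}=r_t/2$ of $\xi_{t+1}$. Hence all answers agree with $f=\theta(|u_N|^a)$.

Write $\xi=\xi_N$. Then

$$u_N(x)=(x-\xi)(1+E(x)),\qquad E(x)=\sum_{t<N}\varepsilon_tr_t\,\frac{1-\chi_t(x)}{x-\xi}.$$

The $t$-th term vanishes unless $|x-\xi|\ge\rho_t/4$. For the field $Y(x)=x-\xi$, the functions $Y^j\chi_t$ are bounded by absolute constants for $j\le3$. Summing a geometric series gives $Y^jE=O(a^3)$ for $0\le j\le3$.

Let $Z=-Y/a$ and $v=a\log|u_N|$. Away from $\xi$ we obtain

$$Zv=-1+O(a^3),\qquad Z^2v=O(a^2),\qquad Z^3v=O(a).$$

Since $f=\theta(e^v)$ is constant near $\xi$, both $Z^2f$ and $Z^3f$ are $O(1)$ on $\Omega$.

The function $f$ is constant where $|u_N|\le4^{-1/a}$, and $\rho_N^{-1}=N^{O(N)}$. So A2 holds when $C$ is large, and then $\lambda(Z)=O(1)$. Also $f(\pm1)=1>f(x_0)$ and $f\ge0$. This gives A1 and $\Delta\le1$.

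At $x_0$ and at each requested point, $|x-\xi|\ge\rho_N$. Hence $e^v\ge3/4$ and $Zf\le-1/2$ there. The flow of $Z$ moves toward $\xi$, so $tZ$ is admissible at every point of $\Omega$ for $t\ge0$. Taking $t$ to be a small absolute constant in (3.1) gives $\omega\ge c$. □

## 7. Conclusions

For objectives with four bounded derivatives and a known region containing the relevant level set, a conic cubic method can match the evaluation complexity of cubic Newton in the best collinear scaling without knowing that scaling. The price is an absolute factor and an additive term that is polylogarithmic in the distortion but exponential in the dimension. Alternatively, both prices can be made polynomial in the dimension. The resulting advantage over standard ARC can be exponential, which gives a precise form to the expectation expressed in [7].

Three questions remain open. We do not know whether an absolute leading constant is compatible with an additive term polynomial in $n$. The final step in Theorem 5.1 depends on the scaling, and we have not shown that a single point with small gradient in all scalings can be found at the same cost. Finally, we have no algorithm for Step 1 whose arithmetic cost is polynomial in $n$.

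## References

[1] Y. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, Mathematical Programming, 108, 177-205, 2006.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I, Mathematical Programming, 127, 245-295, 2011.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part II, Mathematical Programming, 130, 295-319, 2011.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming, 184, 71-120, 2020.

[5] W.C. Davidon, Conic approximations and collinear scalings for optimizers, SIAM Journal on Numerical Analysis, 17, 268-281, 1980.

[6] D.C. Sorensen, The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization, SIAM Journal on Numerical Analysis, 17, 84-114, 1980.

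[7] L. Zhao, An adaptive conic cubic overestimation method for unconstrained optimization, Advanced Modeling and Optimization, 17(1), 2015.

[8] F. Kunstner, V.S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, NeurIPS, 2023.

[9] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, Gradient methods with online scaling, arXiv:2411.01803, 2024.

[10] N. Doikov and Y. Nesterov, Affine-invariant contracting-point methods for convex optimization, Mathematical Programming, 198, 115-137, 2023.

[11] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik and M. Takáč, A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate, NeurIPS, 2022.

[12] N. Agarwal, N. Boumal, B. Bullins and C. Cartis, Adaptive regularization with cubics on manifolds, Mathematical Programming, 188, 85-134, 2021.

[13] C. He and S. Zhang, Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256, 2026.

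[14] D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, NeurIPS, 2013.

[15] F. John, Extremum problems with inequalities as subsidiary conditions, in Studies and Essays Presented to R. Courant, Interscience, 187-204, 1948.

[16] A. Barvinok, Approximating a norm by a polynomial, in Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807, 20-26, 2003.

[17] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM Journal on Optimization, 20, 2833-2852, 2010.
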